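\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\newcommand{\ve}{\varepsilon}
\newcommand{\ox}{\bar x}
\newcommand{\oy}{\bar y}
\newcommand{\oz}{\bar z}
\newcommand{\hN}{\widehat N}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\wto}{\rightharpoonup^*}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\lip}{\operatorname{lip}}
\newcommand{\DM}{D^{c*}_\Omega}
\newcommand{\DN}{\widetilde D^{c*}_\Omega}

\title{A Short Proof of the Stability Criteria for Relative Lipschitz-like Multifunctions in Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} Mordukhovich, Wu and Yang characterized the Lipschitz-like property of a multifunction relative to a convex set, together with its exact bound, by $\ve$-regular normal cones and conic contingent coderivatives. We give a short proof of their neighborhood and pointbased criteria at full strength. All the sufficiency statements come from one application of the Ekeland variational principle to an explicit function, whose negative gradient is the required normal. The proof uses no fuzzy sum rule, extremal principle, or subdifferential. The same device gives their chain and sum rules.

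\section{Introduction}\label{sec:intro}

This paper concerns the {\it Lipschitz-like property} of a multifunction $S\colon X\tto Y$ {\it relative} to a set $\Omega\subset X$. For $\Omega=X$, its dual characterizations are classical; see \cite{Kruger1988,M1993} and the books \cite{Ioffe,M2006}. For closed convex sets $\Omega$ in finite dimensions, criteria were obtained by Meng, Li, Yao and Yang \cite{MLYY} via projectional coderivatives, and by Qin, Thinh and Yao \cite{QTY} via normal cones with respect to a set; see also \cite{TQY}. Reflexive Banach spaces were treated by Mordukhovich, Wu and Yang \cite{MWY22,MWY24}. Our goal is a simpler proof of the main result of \cite{MWY24}, namely the {\it neighborhood characterization} with the exact bound formula \cite[Theorem~3.4]{MWY24} and its {\it pointbased} form \cite[Theorem~4.5]{MWY24}. These are Theorems~\ref{equi} and~\ref{criterion} below.

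The difficulty lies in sufficiency. If the property fails with constant $\kappa$, one has to produce an almost horizontal approximate normal to the graph whose $X^*$-component is dual to a {\it tangent} to $\Omega$. The proofs in \cite{MWY22,MWY24} apply the Ekeland principle in a norm that gives the variable $y$ the weight $1/\kappa$. The resulting perturbation is neither small nor differentiable at the point obtained, so they invoke the fuzzy sum rule, a consequence of the extremal principle. This yields dual vectors at three different points and loses the tangency, which is then restored by perturbation estimates and the continuity of the duality mapping. A further lemma in \cite{MWY24} converts one neighborhood condition into the other.

We instead put the weight on $y$ into the {\it function being minimized}, center it at the starting point $(x_0,y_0)$, and round off its corner:
$$
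f(x,y)=\|x-a\|+\sqrt{c^2\|y-y_0\|^2+\tau^2}.
$$
Here $a\in\Omega$ is a point at which the Lipschitzian inclusion fails. The function $f$ is differentiable off the slice $\{x=a\}$, and the failure of the inclusion keeps the Ekeland point $(x,y)$ off that slice. Hence $-\nabla f(x,y)$ is an approximate normal, and its first component is exactly dual to the tangent direction $a-x$. Nothing has to be split or corrected. The choices $c=0$ and $c\approx1/\kappa$ give the two neighborhood conditions, each with the sharp constant.

The ingredients have a history. Minimizing the distance to a target over the graph is standard in regularity theory \cite{Ioffe}. Producing $\ve$-normals from the Ekeland principle and a smooth norm goes back to Kruger and Mordukhovich \cite{KM1980}; see \cite{Kruger1988} for covering criteria without constraints. The convexity of $\Omega$ enters through the tangency of $a-x$, as it does in \cite{MWY22,MWY24}, and a similar geometry underlies the proximal normals of \cite{QTY}. Our necessity argument is that of \cite[Lemma~3.2]{MWY22} with a sharper constant. The contribution here is the two-parameter Lemma~\ref{key} and the reduction of all the sufficiency statements to it. No result of \cite{MWY22,MWY24} is assumed.

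Section~\ref{sec:pre} fixes the notation. Sections~\ref{sec:nbhd} and~\ref{sec:point} prove the neighborhood and pointbased criteria. Section~\ref{sec:calc}, which is not needed for the criteria, derives the calculus rules of \cite{MWY24} by the same method. Section~\ref{sec:conc} contains closing comments.

\section{$\ve$-Normals and Preliminaries}\label{sec:pre}

Following the standing convention of \cite[Section~2]{MWY24}, all spaces are {\it reflexive Banach spaces whose norms are Fr\'echet differentiable off the origin}. The local uniform convexity also assumed there is not needed. Products carry the norm $\|(x,y)\|=(\|x\|^2+\|y\|^2)^{1/2}$, and $B_X$ is the closed unit ball of $X$. The {\it duality mapping} $J:=\nabla\big(\frac12\|\cdot\|^2\big)$ satisfies
$$
\langle J(x),x\rangle=\|x\|^2,\qquad\|J(x)\|=\|x\|,\qquad J(sx)=sJ(x)\quad(s\in\mathbb R).
$$
The {\it contingent cone} $T(x;\Omega)$ at $x\in\Omega$ consists of the limits of $(x_k-x)/t_k$ with $x_k\in\Omega$ and $t_k\downarrow0$. For convex $\Omega$ it is the closed convex cone generated by $\Omega-x$.

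Let $C$ be a subset of a space $E$, let $w\in C$, and let $\ve\ge0$. The {\it set of $\ve$-normals} and the {\it $\ve$-regular normal cone} of \cite{MWY24} are, respectively,
\begin{align*}
\hN_\ve(w;C)&:=\Big\{w^*\in E^*~\Big|~\limsup_{v\to w,\;v\in C}\frac{\langle w^*,v-w\rangle}{\|v-w\|}\le\ve\Big\},\\
\hN^c_\ve(w;C)&:=\big\{w^*\in E^*~\big|~w^*\in\hN_{\ve\|w^*\|}(w;C)\big\}.
\end{align*}
Both sets grow with $\ve$. For $S\colon X\tto Y$ and $\Omega\subset X$, write $\gph S|_\Omega:=\{(x,y)\mid x\in\Omega,\ y\in S(x)\}$.

\begin{definition}\label{lip}
The mapping $S$ is {\sc Lipschitz-like relative to} $\Omega$ around $(\ox,\oy)\in\gph S|_\Omega$ with constant $\kappa\ge0$ if, for some open neighborhoods $V$ of $\ox$ and $W$ of $\oy$,
\begin{equation}\label{LL}
S(x)\cap W\subset S(x')+\kappa\|x'-x\|B_Y\;\mbox{ for all }\;x,x'\in\Omega\cap V.
\end{equation}
The infimum of such $\kappa$, with $\inf\emptyset:=\infty$, is the {\sc exact Lipschitzian bound} $\lip_\Omega S(\ox,\oy)$.
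\end{definition}

Our only variational tool is the {\it Ekeland principle} \cite{Ekeland} in its usual form (see also \cite[Chapter~2]{Ioffe}). If $f$ is a nonnegative continuous function on a complete metric space $(M,d)$, $w_0\in M$, and $\ve>0$, then some $w\in M$ satisfies
$$
f(w)+\ve d(w,w_0)\le f(w_0)\quad\mbox{and}\quad f(w)\le f(v)+\ve d(v,w)\;\mbox{ for all }\;v\in M.
$$
We use it through the following well-known consequence.

\begin{proposition}\label{ek}
Let $f\colon E\to[0,\infty)$ be continuous, let $w_0\in C\subset E$, and let $\ve,\rho>0$ be such that $C\cap(w_0+\rho B_E)$ is closed and $f(w_0)<\ve\rho$. Then there is $w\in C$ such that
$$
f(w)+\ve\|w-w_0\|\le f(w_0),
$$
and $-\nabla f(w)\in\hN_\ve(w;C)$ if $f$ is Fr\'echet differentiable at $w$.
\end{proposition}
\begin{proof}
Apply the Ekeland principle on $C\cap(w_0+\rho B_E)$. Since $\|w-w_0\|<\rho$, the inequality $f(w)-f(v)\le\ve\|v-w\|$ holds for all $v\in C$ near $w$. Divide by $\|v-w\|$ and let $v\to w$.
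\end{proof}

\section{Neighborhood Criteria for the Relative Lipschitz-like Property}\label{sec:nbhd}

In this section and the next, fix $S\colon X\tto Y$, $\Omega\subset X$, and $(\ox,\oy)\in G:=\gph S|_\Omega$. ``Lipschitz-like'' always means relative to $\Omega$ around $(\ox,\oy)$. For $\delta>0$ and $(x,y)\in G$, put
$$
G_\delta:=G\cap\big[(\ox+\delta B_X)\times(\oy+\delta B_Y)\big],\qquad
K_\ve(x,y):=\hN^c_\ve\big((x,y);G\big)\cap\big[J\big(T(x;\Omega)\big)\times Y^*\big].
$$
The first lemma gives all the {\it necessary} conditions. It holds for an arbitrary set $\Omega$.

\begin{lemma}\label{nec}
If $S$ is Lipschitz-like with constant $\kappa$, then there is $\delta>0$ such that
\begin{equation}\label{est}
\|x^*\|\le\kappa\|y^*\|+\ve\sqrt{1+\kappa^2}\,\|(x^*,y^*)\|
\end{equation}
whenever $\ve\ge0$, $(x,y)\in G_\delta$, and $(x^*,y^*)\in K_\ve(x,y)$.
\end{lemma}
\begin{proof}
Choose $\delta$ with $G_\delta\subset V\times W$, where $V,W$ are from \eqref{LL}. We may assume that $x^*=J(h)$ with $0\ne h\in T(x;\Omega)$. Take $x_k\in\Omega$ with $0<r_k:=\|x_k-x\|\to0$ and $(x_k-x)/r_k\to h/\|h\|$, so that $\langle x^*,x_k-x\rangle/r_k\to\|x^*\|$. For large $k$, \eqref{LL} gives $y_k\in S(x_k)$ with $\|y_k-y\|\le\kappa r_k$. Then $\|(x_k-x,y_k-y)\|\le\sqrt{1+\kappa^2}\,r_k$, and hence
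$$
\langle x^*,x_k-x\rangle-\kappa r_k\|y^*\|\le\big\langle(x^*,y^*),(x_k-x,y_k-y)\big\rangle\le\ve\|(x^*,y^*)\|\sqrt{1+\kappa^2}\,r_k+o(r_k).
$$
Divide by $r_k$ and pass to the limit.
\end{proof}

The second lemma gives all the {\it sufficient} conditions.

\begin{lemma}\label{key}
Let $\Omega$ be convex, let $G$ be locally closed around $(\ox,\oy)$, and let $\kappa,c\ge0$ and $\ve>0$ satisfy
$$
c\kappa+\ve\sqrt{1+\kappa^2}>1.
$$
If $S$ is not Lipschitz-like with constant $\kappa$, then for every $\delta>0$ there are $(x,y)\in G_\delta$ and $(x^*,y^*)\in K_\ve(x,y)$ with $\|x^*\|=1$ and $\|y^*\|\le c$.
\end{lemma}
\begin{proof}
Write $c\kappa+\ve\sqrt{1+\kappa^2}=1+t$ with $t>0$, and decrease $\delta$ so that $G_\delta$ is closed. Since \eqref{LL} fails for all $V$ and $W$, there are $(x_0,y_0)\in G_{\delta/2}$ and $a\in\Omega$ such that $r:=\|a-x_0\|$ satisfies $(1+t)r<\ve\delta/2$ and
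\begin{equation}\label{far}
\|y-y_0\|>\kappa r\;\mbox{ for all }\;y\in S(a).
\end{equation}
Note that $r>0$ because $y_0\in S(x_0)$. Apply Proposition~\ref{ek} with $C=G$, $w_0=(x_0,y_0)$, $\rho=\delta/2$, and
$$
f(x,y):=\|x-a\|+\sqrt{c^2\|y-y_0\|^2+t^2r^2}.
$$
It gives $(x,y)\in G$ with
\begin{equation}\label{descent}
f(x,y)+\ve\|(x-x_0,y-y_0)\|\le f(x_0,y_0)=(1+t)r,
\end{equation}
and so $(x,y)\in G_\delta$. If $x=a$, then by \eqref{far} the left-hand side of \eqref{descent} exceeds $c\kappa r+\ve\sqrt{1+\kappa^2}\,r=(1+t)r$, which is impossible. Thus $x\ne a$, the function $f$ is differentiable at $(x,y)$, and
$$
(x^*,y^*):=-\nabla f(x,y)=\bigg(J\Big(\frac{a-x}{\|a-x\|}\Big),\ \frac{c^2J(y_0-y)}{\sqrt{c^2\|y-y_0\|^2+t^2r^2}}\bigg)\in\hN_\ve\big((x,y);G\big).
$$
Clearly $\|x^*\|=1$ and $\|y^*\|\le c$. Since $\|(x^*,y^*)\|\ge1$, this pair lies in $\hN^c_\ve((x,y);G)$. Finally, $a-x\in T(x;\Omega)$ by convexity, so $(x^*,y^*)\in K_\ve(x,y)$.
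\end{proof}

The two lemmas yield the {\it neighborhood characterization} of \cite[Theorem~3.4]{MWY24}, which we state with its evident misprints corrected.

\begin{theorem}\label{equi}
Let $\Omega$ be convex, and let $\gph S|_\Omega$ be locally closed around $(\ox,\oy)$. For $\kappa_0\ge0$ and $\ve_0:=1/\sqrt{1+\kappa_0^2}$, the following are equivalent:

{\bf(i)} $S$ is Lipschitz-like relative to $\Omega$ around $(\ox,\oy)$ with every constant $\kappa>\kappa_0$.

{\bf(ii)} For every $\ve\in(0,\ve_0)$ there is $\delta>0$ such that
\begin{equation}\label{hor}
\hN^c_\ve\big((x,y);G\big)\cap\big[J\big(T(x;\Omega)\big)\times\{0\}\big]=\{(0,0)\}\;\mbox{ for all }\;(x,y)\in G_\delta.
\end{equation}

{\bf(iii)} For every $\kappa>\kappa_0$ there are $\gamma\in(0,\ve_0)$ and $\delta>0$ such that
$$
\|x^*\|\le\kappa\|y^*\|\;\mbox{ for all }\;(x,y)\in G_\delta\;\mbox{ and }\;(x^*,y^*)\in K_\gamma(x,y).
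$$
Furthermore,
\begin{equation}\label{bound}
\lip_\Omega S(\ox,\oy)=\lim_{\delta\downarrow0}\,\inf\Big\{\sqrt{\ve^{-2}-1}~\Big|~\ve\in(0,1)\mbox{ and \eqref{hor} holds}\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii). Given $\ve\in(0,\ve_0)$, choose $\kappa>\kappa_0$ with $\ve\sqrt{1+\kappa^2}<1$. Then \eqref{est} with $y^*=0$ forces $x^*=0$.

(i)$\Rightarrow$(iii). Given $\kappa>\kappa_0$, apply Lemma~\ref{nec} with a constant $\ell\in(\kappa_0,\kappa)$. With $\theta:=\gamma\sqrt{1+\ell^2}$, it gives $(1-\theta)\|x^*\|\le(\ell+\theta)\|y^*\|$ on $K_\gamma(x,y)$. Take $\gamma\in(0,\ve_0)$ so small that $\ell+\theta\le\kappa(1-\theta)$.

(ii)$\Rightarrow$(i). Suppose that (i) fails for some $\kappa>\kappa_0$. Choose $\ve\in(0,\ve_0)$ with $\ve\sqrt{1+\kappa^2}>1$. By Lemma~\ref{key} with $c=0$, condition \eqref{hor} fails for every $\delta$.

(iii)$\Rightarrow$(i). Suppose that (i) fails for some $\kappa>\kappa_0$, and take $\gamma,\delta$ from (iii). Lemma~\ref{key} applies with $\ve=\gamma$ and $c=(1-\gamma)/\kappa$, and it gives the contradiction $1=\|x^*\|\le\kappa\|y^*\|\le1-\gamma$.

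Condition \eqref{hor} persists when $\ve$ or $\delta$ decreases. Hence the limit in \eqref{bound} exists in $[0,\infty]$, and it is at most $\kappa_0$ exactly when (ii) holds. The left-hand side of \eqref{bound} is at most $\kappa_0$ exactly when (i) holds. Since $\kappa_0\ge0$ is arbitrary, the two sides are equal.
\end{proof}

\section{Pointbased Coderivative Criteria}\label{sec:point}

We recall the limiting constructions of \cite[Definitions~4.2 and~4.4]{MWY24}. Call a sequence $(x_k^*,y_k^*)$ {\it admissible} for $S$ at $(\ox,\oy)$ if $(x_k^*,-y_k^*)\in K_{\ve_k}(x_k,y_k)$ for some $\ve_k\to0$ and some $(x_k,y_k)\to(\ox,\oy)$ in $G$.

\begin{definition}\label{cod}
{\bf(i)} The {\sc conic normal contingent coderivative} is defined by $x^*\in\DN S(\ox|\oy)(y^*)$ if some admissible sequence satisfies $x_k^*\wto x^*$ and $y_k^*\wto y^*$.

{\bf(ii)} The {\sc conic mixed contingent coderivative} $\DM S(\ox|\oy)$ is defined in the same way with $x_k^*\wto x^*$ and $\|y_k^*-y^*\|\to0$.

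{\bf(iii)} $S$ is {\sc partially sequentially normally compact} $($PSNC$)$ relative to $\Omega$ at $(\ox,\oy)$ if $\|x_k^*\|\to0$ for every admissible sequence with $x_k^*\wto0$ and $\|y_k^*\|\to0$.
\end{definition}

The graph of either coderivative $D$ is a cone, and we set $\|D\|:=\sup\{\|x^*\|\mid x^*\in D(y^*),\ \|y^*\|\le1\}$. The mapping $S$ is {\it coderivatively normal} relative to $\Omega$ at $(\ox,\oy)$ if the two coderivatives have the same norm. The next theorem is the {\it pointbased characterization} of \cite[Theorem~4.5]{MWY24}.

\begin{theorem}\label{criterion}
Consider the following statements:

{\bf(i)} $S$ is Lipschitz-like relative to $\Omega$ around $(\ox,\oy)$.

{\bf(ii)} $S$ is PSNC relative to $\Omega$ at $(\ox,\oy)$, and $\|\DM S(\ox|\oy)\|<\infty$.

{\bf(iii)} $S$ is PSNC relative to $\Omega$ at $(\ox,\oy)$, and $\DM S(\ox|\oy)(0)=\{0\}$.\\[0.5ex]
For an arbitrary set $\Omega$ we have {\rm(i)$\Rightarrow$(ii)$\Rightarrow$(iii)} and
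\begin{equation}\label{lower}
\|\DM S(\ox|\oy)\|\le\lip_\Omega S(\ox,\oy).
\end{equation}
If $\Omega$ is convex and $\gph S|_\Omega$ is locally closed around $(\ox,\oy)$, then {\rm(iii)$\Rightarrow$(i)}. If in addition $\dim X<\infty$, then
\begin{equation}\label{upper}
\lip_\Omega S(\ox,\oy)\le\|\DN S(\ox|\oy)\|,
\end{equation}
and thus \eqref{lower} and \eqref{upper} are equalities when $S$ is also coderivatively normal relative to $\Omega$ at $(\ox,\oy)$.
\end{theorem}
\begin{proof}
Let (i) hold with constant $\kappa$. An admissible sequence with $x_k^*\wto x^*$ and $y_k^*\to y^*$ is bounded, so \eqref{est} gives
$$
\|x^*\|\le\limsup_{k\to\infty}\|x_k^*\|\le\kappa\|y^*\|.
$$
This proves \eqref{lower} and, for $y^*=0$, the PSNC property. Thus (i)$\Rightarrow$(ii). Since a bounded cone is $\{0\}$, we also get (ii)$\Rightarrow$(iii).

Now let $\Omega$ be convex and $G$ locally closed. Whenever $0<\kappa_k<\lip_\Omega S(\ox,\oy)$, Lemma~\ref{key} with $\kappa=\kappa_k$, $c=1/\kappa_k$, and $\ve=\delta=1/k$ provides an admissible sequence with
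$$
\|x_k^*\|=1\quad\mbox{and}\quad\|y_k^*\|\le1/\kappa_k.
$$
By reflexivity, we may pass to a subsequence with $(x_k^*,y_k^*)\wto(x^*,y^*)$.

If (i) fails, take $\kappa_k=k$. Then $x^*\in\DM S(\ox|\oy)(0)$. Either $x^*\ne0$, or $x^*=0$ and the PSNC property is violated. In both cases (iii) fails.

If $\dim X<\infty$, take $\kappa_k=\kappa$ for any $\kappa$ with $0<\kappa<\lip_\Omega S(\ox,\oy)$. Then $\|x^*\|=1$, $\|y^*\|\le1/\kappa$, and $x^*\in\DN S(\ox|\oy)(y^*)$. Hence $\|\DN S(\ox|\oy)\|\ge\kappa$, which proves \eqref{upper}.
\end{proof}

\section{Chain and Sum Rules}\label{sec:calc}

The proof of the stability criteria is now complete. Here we show that the same smoothing gives the calculus rules of \cite[Theorems~5.4 and~6.5]{MWY24} without the relative extremal principle and the relative fuzzy intersection rule developed there. In this section, $\Omega$ is {\it closed and convex}.

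The chain rule involves the mirror constructions of \cite[Definition~5.3]{MWY24}. Let $M_\Omega S(\ox|\oy)$ be the set of weak$^*$ limits of $y_k^*$ along admissible sequences with $\|x_k^*\|\to0$. In the notation of \cite{MWY24}, this set is $-D_\Omega^{*-1}S^{-1}(\oy|\ox)(0)$. The inverse $S^{-1}$ is {\it completely mirror PSNC} relative to $\Omega$ at $(\oy,\ox)$ if $y_k^*\wto0$ implies $\|y_k^*\|\to0$ along such sequences.

Three facts about the sets $\hN_\ve$ are immediate from the definition:
\begin{itemize}
\item Adding a functional of norm at most $\eta$ to an $\ve$-normal gives an $(\ve+\eta)$-normal.
\item The components of an $\ve$-normal to a product of sets are $\ve$-normals to the factors.
\item If a bounded linear operator $L$ maps $C$ into $C'$, then $L^*\hN_\ve(Lw;C')\subset\hN_{\ve\|L\|}(w;C)$.
\end{itemize}
Call $(x_k^*,y_k^*)$ {\it nearly admissible} for $S$ at $(\ox,\oy)$ if there are $\ve_k\to0$ and $(x_k,y_k)\to(\ox,\oy)$ in $\gph S|_\Omega$ with
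$$
(x_k^*,-y_k^*)\in\hN_{\ve_k}\big((x_k,y_k);\gph S|_\Omega\big)\quad\mbox{and}\quad\operatorname{dist}\big(x_k^*;J(T(x_k;\Omega))\big)\to0.
$$
The next two observations correspond to \cite[Lemma~4.3 and Proposition~2.2]{MWY24}.

\begin{lemma}\label{near}
{\bf(i)} The two coderivatives, the set $M_\Omega S(\ox|\oy)$, and the two PSNC properties are unchanged if admissible sequences are replaced by nearly admissible ones.

{\bf(ii)} If $x^*\in J(T(x;\Omega))$, then $\operatorname{dist}\big(x^*;J(T(x';\Omega))\big)\to0$ as $x'\to x$ in $\Omega$.
\end{lemma}
\begin{proof}
(i) The sequences in these definitions are bounded, and bounded admissible sequences are nearly admissible. Conversely, take a nearly admissible sequence. After a norm-null perturbation, we may assume that $x_k^*\in J(T(x_k;\Omega))$. If the sequence tends to zero in norm, it has the same limit as the admissible zero sequence and violates neither PSNC property. Otherwise it has a subsequence with norms at least $m>0$. This subsequence is admissible, since an $\ve_k$-normal of norm at least $m$ belongs to $\hN^c_{\ve_k/m}$.

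(ii) The mapping $J$ is norm continuous, being the Fr\'echet derivative of a continuous convex function \cite[Chapter~2]{Phelps}. So $x^*$ is a limit of functionals $J(s(a-x))$ with $s>0$ and $a\in\Omega$. Each of these is the limit of $J(s(a-x'))\in J(T(x';\Omega))$ as $x'\to x$ in $\Omega$.
\end{proof}

Both rules follow from one {\it multiplier lemma}. It is a variant of the fuzzy intersection rule \cite[Lemma~3.1]{M2006}, and we prove it by the familiar penalty argument for multiplier rules (cf.\ \cite{Clarke}) with the corner rounded off.

\begin{lemma}\label{mult}
Let $A\colon E\to F$ be a bounded linear operator, let $Q\subset E$ be locally closed around $w\in Q\cap\ker A$, and let $w^*\in\hN_\ve(w;Q\cap\ker A)$ with $\ve>0$. Then for every $t>0$ there are $u\in Q\cap(w+tB_E)$, $\lambda\ge0$, and a positive multiple $p^*$ of $J(Au)$ such that
$$
\lambda^2+\|p^*\|^2=1\quad\mbox{and}\quad\lambda w^*-A^*p^*\in\hN_{4\ve}(u;Q).
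$$
\end{lemma}
\begin{proof}
Choose $\rho>0$ such that $Q_\rho:=Q\cap(w+\rho B_E)$ is closed and $\langle w^*,v-w\rangle\le2\ve\|v-w\|$ for $v\in Q_\rho\cap\ker A$. We may assume that $t<\rho$. Put
$$
h(v):=2\ve\sqrt{\|v-w\|^2+t^2}-\langle w^*,v-w\rangle,\qquad f(v):=\sqrt{\|Av\|^2+\max\{h(v),0\}^2}.
$$
Then $f^2$ is differentiable, $f>0$ on $Q_\rho$, and $f(w)=2\ve t$. Proposition~\ref{ek}, with $2\ve$ in place of $\ve$, gives $u\in Q\cap(w+tB_E)$ with $-\nabla f(u)\in\hN_{2\ve}(u;Q)$. Here
$$
\nabla f(u)=A^*p^*+\lambda\nabla h(u),\quad\mbox{where}\quad p^*:=\frac{J(Au)}{f(u)},\quad\lambda:=\frac{\max\{h(u),0\}}{f(u)}.
$$
It remains to note that $\|\nabla h(u)+w^*\|\le2\ve$.
\end{proof}

For $S_2\colon Y\tto Z$, the symbols $D^*S_2$ and $\widetilde D^*S_2$ and the PSNC property refer to Definition~\ref{cod} with the constraint set $Y$. There is then no tangency condition, because $J(Y)=Y^*$ by reflexivity.

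\begin{theorem}\label{chain}
Let $S:=S_2\circ S_1$ with $S_1\colon X\tto Y$ and $S_2\colon Y\tto Z$. Let $\ox\in\Omega$, $\oy\in S_1(\ox)$, and $\oz\in S_2(\oy)$, and let the graphs of $S_1$ and $S_2$ be locally closed around $(\ox,\oy)$ and $(\oy,\oz)$. Assume that for every sequence $(x_k,z_k)\to(\ox,\oz)$ in $\gph S|_\Omega$ there are $y_k\in S_1(x_k)\cap S_2^{-1}(z_k)$ with $y_k\to\oy$.

{\bf(i)} Suppose that $S_2$ is PSNC at $(\oy,\oz)$ or $S_1^{-1}$ is completely mirror PSNC relative to $\Omega$ at $(\oy,\ox)$, and that $D^*S_2(\oy|\oz)(0)\cap M_\Omega S_1(\ox|\oy)=\{0\}$. Then for all $z^*\in Z^*$,
\begin{align*}
\DM S(\ox|\oz)(z^*)&\subset\DN S_1(\ox|\oy)\circ D^*S_2(\oy|\oz)(z^*),\\
\DN S(\ox|\oz)(z^*)&\subset\DN S_1(\ox|\oy)\circ\widetilde D^*S_2(\oy|\oz)(z^*).
\end{align*}

{\bf(ii)} If $S_2=g$ is single-valued and strictly differentiable at $\oy$, then for all $z^*\in Z^*$,
$$
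\DM S(\ox|\oz)(z^*)\subset\DM S_1(\ox|\oy)\big(\nabla g(\oy)^*z^*\big).
$$
\end{theorem}
\begin{proof}
Let $(x_k^*,z_k^*)\wto(x^*,z^*)$ be admissible for $S$ with base points $(x_k,z_k)$, where $z_k^*\to z^*$ in norm in the mixed case. Take $y_k$ as in the statement, and put
$$
Q:=\gph S_1|_\Omega\times\gph S_2,\qquad A(x,y,y',z):=y-y'.
$$
The projection onto $(x,z)$ maps $Q\cap\ker A$ into $\gph S|_\Omega$. Since the dual sequence is bounded, $(x_k^*,0,0,-z_k^*)$ is therefore an $\ve_k$-normal to $Q\cap\ker A$ at $(x_k,y_k,y_k,z_k)$ for some $0<\ve_k\to0$. By Lemma~\ref{near}(ii), choose $t_k\downarrow0$ such that
\begin{equation}\label{tk}
\operatorname{dist}\big(x_k^*;J(T(x';\Omega))\big)\le1/k\;\mbox{ for all }\;x'\in\Omega\cap(x_k+t_kB_X).
\end{equation}
For large $k$, Lemma~\ref{mult} with $t=t_k$ gives a $4\ve_k$-normal $(\lambda_kx_k^*,-p_k^*,p_k^*,-\lambda_kz_k^*)$ to $Q$ with $\lambda_k^2+\|p_k^*\|^2=1$. Thus $(\lambda_kx_k^*,p_k^*)$ is nearly admissible for $S_1$, and $(p_k^*,\lambda_kz_k^*)$ is nearly admissible for $S_2$. Pass to a subsequence with $\lambda_k\to\lambda$ and $p_k^*\wto p^*$.

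(i) If $\lambda=0$, then $p^*\in D^*S_2(\oy|\oz)(0)\cap M_\Omega S_1(\ox|\oy)=\{0\}$. Either PSNC assumption then gives $\|p_k^*\|\to0$, contradicting $\lambda_k^2+\|p_k^*\|^2=1$. So $\lambda>0$, and both inclusions hold with the intermediate element $p^*/\lambda$.

(ii) Put $\Lambda:=\nabla g(\oy)$, and let $(y_k',g(y_k'))$ be the base points of the sequence for $S_2$. By strict differentiability, $g-\Lambda$ is Lipschitz near $y_k'$ with constants $\eta_k\to0$. Testing the $4\ve_k$-normal $(p_k^*,-\lambda_kz_k^*)$ on the points $(y_k'+e,g(y_k'+e))$ with $e\to0$ gives
$$
\|p_k^*-\lambda_k\Lambda^*z_k^*\|\le\eta_k\|z_k^*\|+4\ve_k(1+\|\Lambda\|+\eta_k)\to0.
$$
Hence $p_k^*\to\lambda\Lambda^*z^*$ in norm. The normalization forces $\lambda>0$, and dividing the sequence for $S_1$ by $\lambda$ proves the inclusion.
\end{proof}

In the {\it sum rule} of \cite{MWY24} both spaces are Hilbert. We need this only for $X$, where $J$ is the identity.

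\begin{theorem}\label{sum}
Let $X$ be a Hilbert space, let $S_1,S_2\colon X\tto Y$, and let $\ox\in\Omega$ and $\oy=\oy_1+\oy_2$ with $\oy_i\in S_i(\ox)$ and $\gph S_i$ locally closed around $(\ox,\oy_i)$. Assume that for every sequence $(x_k,y_k)\to(\ox,\oy)$ in $\gph(S_1+S_2)|_\Omega$ there are $y_{ik}\in S_i(x_k)$ with $y_{1k}+y_{2k}=y_k$ and $y_{ik}\to\oy_i$. Suppose that one of the mappings $S_i$ is PSNC relative to $\Omega$ at $(\ox,\oy_i)$, and that
\begin{equation}\label{QC}
\DM S_1(\ox|\oy_1)(0)\cap\big(-\DM S_2(\ox|\oy_2)(0)\big)=\{0\}.
\end{equation}
Then for both $D=\DM$ and $D=\DN$, and for all $y^*\in Y^*$,
$$
D(S_1+S_2)(\ox|\oy)(y^*)\subset DS_1(\ox|\oy_1)(y^*)+DS_2(\ox|\oy_2)(y^*).
$$
\end{theorem}
\begin{proof}
Let $x^*$ belong to the left-hand side, and let $(x_k^*,y_k^*)$ be a corresponding admissible sequence with base points $(x_k,y_k)$. Take $y_{ik}$ as in the statement and $t_k$ as in \eqref{tk}. Put
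$$
Q:=\gph S_1|_\Omega\times\gph S_2|_\Omega,\qquad A(x,y_1,x',y_2):=x-x'.
$$
The operator $(x,y_1,x',y_2)\mapsto(x,y_1+y_2)$ maps $Q\cap\ker A$ into $\gph(S_1+S_2)|_\Omega$. Hence $(x_k^*,-y_k^*,0,-y_k^*)$ is an $\ve_k$-normal to $Q\cap\ker A$ at $(x_k,y_{1k},x_k,y_{2k})$ for some $0<\ve_k\to0$. For large $k$, Lemma~\ref{mult} with $t=t_k$ gives
$$
(\lambda_kx_k^*-p_k^*,\,-\lambda_ky_k^*,\,p_k^*,\,-\lambda_ky_k^*)\in\hN_{4\ve_k}\big((u_k,v_k,u_k',v_k');Q\big),\qquad\lambda_k^2+\|p_k^*\|^2=1,
$$
where $p_k^*$ is a positive multiple of $u_k-u_k'$. Thus $p_k^*\in T(u_k';\Omega)$ and $-p_k^*\in T(u_k;\Omega)$. Since $T(u_k;\Omega)$ is a convex cone, \eqref{tk} shows that $\lambda_kx_k^*-p_k^*$ lies within $1/k$ of it. Therefore $(\lambda_kx_k^*-p_k^*,\lambda_ky_k^*)$ and $(p_k^*,\lambda_ky_k^*)$ are nearly admissible for $S_1$ and $S_2$, respectively.

Pass to a subsequence with $\lambda_k\to\lambda$ and $p_k^*\wto p^*$. If $\lambda=0$, then \eqref{QC} gives $p^*=0$ and the PSNC assumption gives $\|p_k^*\|\to0$, contradicting the normalization. So $\lambda>0$, and $x^*=(x^*-p^*/\lambda)+p^*/\lambda$ is the required decomposition.
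\end{proof}

\section{Concluding Remarks}\label{sec:conc}

The stability criteria of \cite{MWY24} reduce to two lemmas governed by the same expression $c\kappa+\ve\sqrt{1+\kappa^2}$. One tests a normal along a tangent direction, and the other differentiates an explicit function at an Ekeland point. No fuzzy calculus is needed because the criteria are stated through $\ve$-normals, which absorb the Ekeland perturbation, and because the norms are smooth by the convention of \cite{MWY24}.

Section~\ref{sec:nbhd} does not use reflexivity, so Theorem~\ref{equi} holds in all Banach spaces with Fr\'echet smooth norms. In the criteria, the convexity of $\Omega$ is used only in the last line of the proof of Lemma~\ref{key}. An extension to nonconvex constraint sets would have to replace that step.

\end{document}
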